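# Fingerprinting Publicly Hosted Models: A Sharp Threshold for Collusion with Relayed Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Collusion-resistant fingerprinting lets a model owner trace an unauthorized service to one of the $K$ hosts whose copies it uses. Existing guarantees assume that the coalition cannot see how the other copies behave. When hosts deploy their models publicly, it can: it relays a query to an honest host's API. We determine what this capability costs the owner. We assume, as usual, that the coalition returns any response on which its own copies agree, and also that the owner does not observe the relayed calls. With $3/(K+1)$ calls per fingerprint in expectation, no number of fingerprints lets the owner reliably name a colluder. We therefore ask only for a list of $K^2$ suspects, among $N\ge K^6$ hosts, that contains a colluder. Let $r$ be the number of calls per fingerprint. For large $K$, the optimal number of fingerprints is $\Theta(K^2\log N)$ for every fixed $r<1$, and

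$$\exp\big(\Theta\big(K/(\log^*K)^2\big)\big)\cdot\log N$$

for every fixed $r>1$, where $\log^*$ is the iterated logarithm. The lower bounds hold for all schemes and all response alphabets.

## 1 Introduction

An owner who shares a language model with many hosts can embed different fingerprints in each copy. A fingerprint is a secret key with a planted response. If an unauthorized service appears, the owner sends it the keys and infers from the answers whose copy is running. Nasery et al. [1] showed that tens of thousands of fingerprints fit into one model, and argued that this Scalability is needed against coalitions of hosts. They proved that $O(2^KK^{K+1}\log(N/\delta))$ fingerprints identify one of $K$ colluders among $N$ hosts with probability $1-\delta$.

Their formal threat model is that of Boneh and Shaw [2], in which Tardos codes [3] need only $O(K^2\log(N/\delta))$ fingerprints. This appears to settle how much Scalability is required. However, the semi-open ecosystem described in [1] differs from the classical setting in one respect. A customer's copy of a film is private, whereas a host *deploys its copy publicly*. The API access that the owner uses to read fingerprints is open to everyone.

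When a key arrives and the coalition's copies disagree, the coalition can therefore ask honest hosts what they would answer. We call this *relaying*. Relaying every query would make the coalition a mere reseller. Our attacks relay only on disagreement, which is rare if fingerprinting leaves ordinary responses unchanged. This leads to the question we study: *how many fingerprints are needed when the coalition can query the honest hosts?*

**Contributions.** We measure the coalition's budget by the number $r$ of calls per key.

1. We show that the budget at which naming a single colluder becomes impossible is of order $1/K$ (Proposition 4.1 and Theorem 5.1). In particular, the guarantees of [1] and [3] do not survive relaying.
2. We give a scheme that, for every fixed $r<1$, finds a list of $O(K)$ hosts containing a colluder with $O(K^2\log N)$ fingerprints (Theorem 5.1).
3. We give one attack that, for every fixed $r>1$, forces every scheme with a short list to use $\exp(\Omega(K/(\log^*K)^2))\log N$ fingerprints (Theorem 4.4).
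4. We show that this exponent has the right order, iterated logarithm included, and determine its order for every larger budget (Theorems 3.3 and 5.2).

## 2 Related Works

**Fingerprinting codes.** Boneh and Shaw [2] introduced the marking assumption. They also showed, by taking the majority of three codewords, that no code traces with zero error. Secret randomness normally avoids that obstruction, and Proposition 4.1 observes that relaying restores it cheaply. Tardos [3] found the optimal length. Robust and interactive codes [4, 5] tolerate wrong answers, but their soundness still requires that the coalition not see innocent codewords. Our proof of Theorem 5.1 uses an exponential form of the differentiation argument behind those codes.

Separating, or secure frameproof, codes [6, 7] find a set that meets the coalition even when the whole code is public. They supply our upper bound for unlimited budgets. We know of no earlier analysis of coalitions with a budget of queries to innocent codewords.

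**Fingerprinting models.** Fingerprinting codes have been applied to classifiers [8, 9] and to text watermarks [10]. Adaptive attacks by a single host are studied in [11]. The literature on API auditing notes that a dishonest provider can forward recognizable probes to a genuine backend [12].

**Bernoulli factories.** Our main attack simulates a coin of bias $\psi(U)$ from a coin of unknown bias $U$, a problem studied in [13, 14, 15]. Lemma A.1 is a variant of known results for smooth functions, proved with the standard Poisson estimator [16]. The new feature is that the simulator holds an approximate value of $U$. It must use this hint to save flips without letting the output distribution depend on it.

## 3 Collusion with Relayed Queries

**Threat model.** There are $N$ hosts and $M$ keys, where every prompt that the owner may use for tracing counts as a key. A *scheme* draws a secret matrix $X\in\Sigma^{N\times M}$, and the copy of host $i$ responds to key $j$ with $X_{ij}$. The alphabet $\Sigma$ is any countable set. Our constructions are binary, with $1$ for the planted response and $0$ for the base model's response.

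A coalition $C$ with $1\le|C|\le K$ is chosen independently of $X$. An *attack* is a randomized procedure that sees the rows of $C$ and makes adaptive *calls*. A call $(i,j)$ returns $X_{ij}$. The attack produces an answer $y_j\in\Sigma\cup\{\bot\}$ for each key. The scheme's *tracer* knows all of the scheme's randomness, reads $y$, and outputs a list of at most $L$ hosts. It does not see the calls and cannot alter the honest copies.

We keep the one restriction placed on the coalition in [1].

**Assumption 3.1 (Unanimity).** If all members of $C$ have the same response to key $j$, then $y_j$ is that response.

**Definition 3.2 (Security under relaying).** A scheme with list size $L$ is *$(K,L,r,\delta)$-secure* if, for every coalition and every attack satisfying Assumption 3.1,

$$\Pr[\text{at most } rM \text{ calls are made and the list misses } C]\le\delta .$$

Let $M^*(K,N,r)$ be the least $M$ for which a $(K,K^2,r,1/N)$-secure scheme exists.

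Our defenses allow the coalition to see all keys at once and to spread its budget as it likes. Our attacks need much less. They treat each key separately when it arrives, and repeat the stored answer if it arrives again.

**Theoretical guarantees.** Let $\log^*x$ be the number of applications of $\ln$ needed to bring $x$ to at most $1$, and put

$$\ell=\max\{1,\ \log^*K-\log^*r\}.$$

**Theorem 3.3.** *For every $\kappa\in(0,1)$ there is $K_0$ such that, for all $K\ge K_0$ and $N\ge K^6$,*

$$M^*(K,N,r)=\begin{cases}\Theta(K^2\ln N)&\text{if } 0\le r\le1-\kappa,\\[2pt] \exp\big(\Theta(K/\ell^2)\big)\ln N&\text{if } r\ge1+\kappa.\end{cases}$$

*The implied constants depend only on $\kappa$.*

All proofs are in Appendix A.

## 4 Attacks: How Little Relaying Is Enough?

### 4.1 Framing an honest host

**Proposition 4.1.** *Let $2\le K<N$. For every scheme with $L=1$, there are a coalition $C$ of size $K$, a host $i\notin C$, and an attack such that*

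$$\Pr[\text{a member of } C \text{ is named}]\le K\cdot\Pr[i\text{ is named}].$$

*On each key the attack makes at most one call. It does so with probability at most $3/(K+1)$, and never when $C$ is unanimous.*

Thus the tracer fails with probability at least $1/(K+1)$, however large $M$ is. If it accuses innocent hosts with probability at most $\delta$, it names a colluder with probability at most $K\delta$. This is why we turn to lists.

### 4.2 Hiding the whole coalition

To escape a list, the coalition wants its answer distribution to depend only on how popular each response is among all $N$ hosts. Returning the response of a random host does this with one call, but it violates Assumption 3.1. Unpopular responses must be suppressed. If the coalition uses its own copies to decide what is unpopular, its answers depend on those copies again.

We use the coalition's estimate only as a hint. The hint selects a sampling procedure, and all accurate hints give almost the same output distribution.

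**Lemma 4.2 (Soft threshold with a hint).** *There is an absolute integer $b_0$ with the following property. For integers $K\ge2$ and $b\ge b_0$, there are a number $\gamma$ with*

$$\frac{1}{480\max\{1,\log^*K-\log^*b\}}\le\gamma\le\frac1{120},$$

*a function $\psi:[0,1]\to[0,1]$ equal to $1$ on $[3/4,1]$, and a procedure. The procedure takes a hint $V\in[0,1]$, flips a coin of unknown bias $U$, and outputs a bit $D$ such that:*

1. *If $V\le1/4$ then $D=0$, and if $V\ge3/4$ then $D=1$. No flips are used in these cases.*
2. *The number of flips is drawn in advance and has mean at most $b+1$.*
3. *If $|U-V|\le\gamma$, then $|\Pr[D=1]-\psi(U)|\le e^{-2\gamma^2K}$.*

Applying the threshold at a random scale makes its cost arbitrarily small.

**Definition 4.3 (Hinted relay attack).** The parameters are integers $b$ and $s$. Random hosts are drawn independently and uniformly from all $N$ hosts. On each key, do the following.

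1. If the coalition is unanimous, return its response.
2. Call a random host and let $Y$ be its response. If no response is held by more than $3/4$ of the coalition, return $Y$.
3. Otherwise let $a$ be that response, and let $v$ be the fraction of colluders who do not hold it. If $Y=a$, return $a$.
4. Draw $m$ uniformly from $\{8,8^2,\dots,8^s\}$ and run Lemma 4.2 with hint $V=1-(1-v)^m$. To flip the coin, call up to $m$ random hosts, stopping with heads at the first response other than $a$. Return $Y$ if $D=1$, and $a$ if $D=0$.

The attack does not depend on the scheme, and it always returns the response of some host.

**Theorem 4.4.** *For every $\kappa\in(0,1)$ there are $c,K_0>0$ such that the following holds for $r\ge1+\kappa$, $K\ge K_0$ and $N>KL$. With suitable $b$ and $s$, the hinted relay attack makes at most $(1-\kappa/4)r$ calls in expectation on each key, for every $X$ and $C$.*

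*Let $C$ be a uniformly random set of $K$ hosts. Consider any scheme whose tracer adaptively reads at most $Q$ answers. The probability $\pi$ that its list meets $C$ satisfies*

$$\pi\le\frac{KL}{N}+Qe^{-cK/\ell^2}\qquad\text{and}\qquad\pi\le\frac{\ln2+Me^{-cK/\ell^2}}{\ln(N/(KL))}.$$

The first bound does not involve $M$. Embedding many fingerprints is therefore not enough, since the owner must also test a nearly exponential number of them.

## 5 Defenses: How Many Fingerprints Restore Tracing?

### 5.1 Fewer than one call per key

As the fraction of hosts holding a fingerprint grows from $0$ to $1$, the probability that the coalition returns it must also grow from $0$ to $1$. The average slope is therefore $1$. One call accounts for a slope of at most $1$. If $r<1$, the remainder must come from the coalition's own copies, and a score can detect it.

**Theorem 5.1.** *Let $\kappa\in(0,1)$, $0\le r\le1-\kappa$ and $\delta\in(0,1/2]$. There is a binary $(K,L,r,\delta)$-secure scheme with*

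$$L=1+\lfloor4rK/\kappa\rfloor,\qquad M=O\big(\kappa^{-4}K^2\ln(N/\delta)\big).$$

*Its tracer computes one additive score per host and lists the $L$ highest.*

Taking $\kappa=1/2$ shows that a single colluder can be named when $r<1/(8K)$.

### 5.2 More than one call per key

Suppose that, at some popularity, the coalition returns the fingerprint with probability $\alpha$. It must often do so after about $r/\alpha$ calls. At a slightly lower popularity the same call results still occur, with probability reduced by a factor $e^{-O(r/\alpha)}$. Unless the coalition reacts to its own copies, $1/\alpha$ can therefore grow by only about one exponential per step.

After a small multiple of $\ell$ steps, $\alpha$ is still noticeable. Yet Assumption 3.1 forces it to vanish at popularity $0$. So the coalition must react to a deviation of order $1/\ell$ in its own copies. Such deviations occur on an $e^{-O(K/\ell^2)}$ fraction of the keys.

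**Theorem 5.2.** *For all $K\ge2$, $r\ge1$ and $\delta\in(0,1/2]$, there is a binary $(K,K^2,r,\delta)$-secure scheme with $M\le\exp(O(K/\ell^2))\ln(N/\delta)$. The implied constant is absolute.*

This tracer uses exhaustive search over sets of hosts. For large budgets we can also identify the base of the exponential.

**Proposition 5.3.** *For every $r$, there is a binary $(K,K,r,\delta)$-secure scheme with $M=\lceil4^K\ln(N^{2K}/\delta)\rceil$. Conversely, suppose $r\ge KL$, $N\ge\max\{4K^2,K(L+1)\}$ and $\delta<1/(2L+2)$. Then every $(K,L,r,\delta)$-secure scheme has $M>4^K/(16L^2)$.*

## 6 Conclusion

Public deployment changes how much Scalability collusion resistance requires. Below one relayed call per key, a quadratic number of fingerprints still yields a short list containing a colluder. Above one call, the number needed is nearly exponential in the coalition size.

Theorem 3.3 is asymptotic, and the constants in our proof of Theorem 4.4 are far from practical. Propositions 4.1 and 5.3 have small explicit constants and apply to small coalitions. We leave open the critical budget $r=1$ and efficient tracing for $r>1$. Our lower bounds do not cover owners who can inspect honest hosts' logs or block keys at honest hosts, and they give a reason to build such mechanisms into model-sharing protocols.

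## A Proofs

### A.1 Proof of Proposition 4.1

Fix a set $R$ of $K+1$ hosts. For each key, draw a uniformly random ordered triple of distinct members of $R$. Let $y_j$ be the response given by at least two of them, or the response of the first if all three differ.

Every coalition $R\setminus\{i\}$ can sample $y$. It needs a call only if $i$ is in the triple, which has probability $3/(K+1)$, and the other two members disagree. Each triple contains at least two colluders, so Assumption 3.1 holds. The tracer's output distribution does not depend on $i$. Take $i$ to be the member of $R$ most likely to be named. ∎

### A.2 Proof of Lemma 4.2

**Lemma A.1.** *Let $g\in C^3(\mathbb R)$ be supported in $[0,1]$. From a coin of unknown bias $U$ one can compute a random variable $Z$ with $\mathbb EZ=g(U)$ and $|Z|=O(\|g\|_{C^3})$. The number of flips is drawn in advance and has mean at most $1$.*

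*Proof.* Assume $g\ne0$ and write $g(U)=\int e^{\mathrm i\xi U}\hat g(\xi)\,d\xi$. By Cauchy–Schwarz and Plancherel,

$$W:=\int(1+\xi^2)|\hat g(\xi)|\,d\xi=O(\|g\|_{C^3}).$$

Draw $\xi$ from the sub-probability density $|\hat g|/W$, and return $0$ with the remaining probability. Put $\Lambda=\sqrt{\xi^4+\xi^2}\le\xi^2+\frac12$. Draw $n\sim\mathrm{Poisson}(\Lambda)$, flip $B_1,\dots,B_n\in\{0,1\}$, and set

$$Z_\xi=e^{\Lambda-\xi^2}\prod_{k=1}^n\frac{\xi^2+\mathrm i\xi B_k}{\Lambda}.$$

Then $|Z_\xi|\le\sqrt e$, and the Poisson generating function gives $\mathbb E[Z_\xi\mid\xi]=e^{\mathrm i\xi U}$. Return the real part of $WZ_\xi\,\hat g(\xi)/|\hat g(\xi)|$. The mean number of flips is $\int\Lambda|\hat g|/W\le1$. ∎

We build $\psi$ from small steps whose heights shrink at tower speed toward both ends.

**Parameters.** Let $n_0=b$, and for $k\ge0$ let $n_{k+1}=\lceil e^{\sqrt{n_k}}\rceil$ and $n_{-k}=n_k$. For large $b_0$ we have $n_{k+1}\ge32n_k$ and $n_{k+2}\ge e^{n_k}$ for all $k\ge0$. Let $J$ be the least $k\ge1$ with $n_k\ge K$. Then $J\le4\max\{1,\log^*K-\log^*b\}$. Put $\gamma=1/(120J)$, and for $|k|\le J$ put

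$$\gamma_k=\gamma+\frac{2^{-|k|}}{120},\qquad\alpha_k=\frac1{n_k}\ \ (k\ne0),\qquad\alpha_0=1-\sum_{k\ne0}\alpha_k\ge\frac12.$$

Since $\sum_k\gamma_k\le1/20$, we can choose $x_{-J}<\dots<x_J$ so that the intervals $[x_k-5\gamma_k,x_k+5\gamma_k]$ lie in $[1/4,3/4]$ and have disjoint interiors.

**One step.** Let $H_k(U)=\mathbf 1\{U\ge x_k\}$. Let $T_k(U)$ be the probability that the mean of $n_k$ flips is at least $x_k$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ for $2\le|z|\le4$ and vanishes for $|z|\le1$ and $|z|\ge5$. Define the smooth function

$$g_k(U)=\zeta\big((U-x_k)/\gamma_k\big)\,\big(H_k(U)-T_k(U)\big).$$

On its support, Hoeffding's inequality gives $|H_k-T_k|\le e^{-2n_k\gamma_k^2}$. On each side of $x_k$, the function $|H_k-T_k|$ is a nonnegative combination of monomials $U^h(1-U)^{n_k-h}$. On $[1/4,3/4]$, the $d$-th derivative of such a monomial is at most $(4n_k)^d$ times the monomial in absolute value. Hence

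$$\|g_k\|_{C^3}=O\big((n_k/\gamma_k)^3e^{-2n_k\gamma_k^2}\big).$$

For large $b_0$ we have $\gamma_k\ge n_k^{-1/5}$, because $n_k\ge32^{|k|}b$. Enlarging $b_0$ if necessary, the estimator $Z_k$ of $g_k(U)$ from Lemma A.1 satisfies

$$|Z_k|\le O\big(n_k^4e^{-2n_k^{3/5}}\big)\le1/n_{|k|+1}.\tag{1}$$

Let $\psi_k=T_k+g_k$ where $|U-x_k|\le4\gamma_k$, and let $\psi_k=H_k$ elsewhere. At each point $\psi_k$ is a convex combination of $T_k$ and $H_k$. It equals $H_k$ wherever $|U-x_k|\ge2\gamma_k$. Put $\psi=\sum_k\alpha_k\psi_k$. This function takes values in $[0,1]$ and equals $1$ on $[3/4,1]$.

**The procedure.** If $|V-x_k|>3\gamma_k$ for all $k$, output $1$ with probability $\sum_k\alpha_kH_k(V)$. This gives property 1.

Otherwise exactly one $k$ has $|V-x_k|\le3\gamma_k$. Put $\tau=\sum_{h<k}\alpha_h$.

- With probability $\alpha_k$, flip $n_k$ times and output $1$ if the mean is at least $x_k$.
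- With probability $1-\alpha_k$, compute $Z_k$ and output $1$ with probability $(\tau+\alpha_kZ_k)/(1-\alpha_k)$. If $|k|=J$, use $0$ in place of $Z_k$.

For $|k|<J$, both $\tau$ and $1-\alpha_k-\tau$ are at least $1/n_{|k|+1}$. So (1) shows that the last probability lies in $[0,1]$. The mean number of flips is at most $\alpha_kn_k+1\le b+1$, which gives property 2.

Now let $|U-V|\le\gamma$. Every $h$ with $|V-x_h|>3\gamma_h$ has $\psi_h(U)=H_h(V)$. If an index $k$ remains, then $|U-x_k|\le4\gamma_k$, so

$$\psi(U)=\tau+\alpha_k\big(T_k(U)+g_k(U)\big).$$

Thus $\Pr[D=1]=\psi(U)$ exactly, unless $|k|=J$. In that case the error is at most $|g_k(U)|\le e^{-2K\gamma^2}$. ∎

### A.3 Proof of Theorem 4.4

Take $b=b_0+\lceil r\rceil$ and $s=\lceil4(b_0+3)/\kappa\rceil$. Then $(b+1)/s\le\kappa r/4$ and $\gamma\ge1/(480\ell)$.

**Cost.** Let $u$ be the fraction of all hosts that do not hold $a$. Step 4 is reached with probability at most $u$, and each flip takes at most $1/u$ calls in expectation. Flips occur only if $V\in(1/4,3/4)$, that is,

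$$-m\ln(1-v)\in\big(\ln\tfrac43,\ \ln4\big).$$

The endpoints have ratio less than $8$, so at most one value of $m$ qualifies. The expected number of calls is therefore at most $1+(b+1)/s\le(1-\kappa/4)r$, where we used $r-1\ge\kappa r/2$.

**One key.** Fix the scheme's randomness and a key. Let $p$ be the distribution of a random host's response. Let $a^*$ be a most likely response and put $u^*=1-p(a^*)$.

Define a distribution $F$ as follows. Draw $Y\sim p$ and draw $m$ as in the attack. Output $Y$ with probability $\psi(1-(1-u^*)^m)$, and $a^*$ otherwise. Note that $F$ does not depend on $C$. Let $P_C$ be the distribution of the attack's answer.

Call $C$ *typical* if both of the following hold:

- The fraction of $C$ not holding $a^*$ is within $\gamma/8^s$ of $u^*$.
- No response other than $a^*$ is held by more than $3/4$ of $C$.

The responses other than $a^*$ each have mass at most $1/2$. Merging them greedily gives at most three groups of mass at most $1/2$ each. By Hoeffding's inequality for sampling without replacement, $C$ is atypical with probability at most $2e^{-2K\gamma^2/64^s}+3e^{-K/8}$.

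Suppose $C$ is typical. If $a$ is defined, then $a=a^*$ and the coin has bias $U=1-(1-u^*)^m$. Hence $|U-V|\le m\gamma/8^s\le\gamma$. The early returns in steps 1 and 3 agree with what step 4 would return. Lemma 4.2 now gives $\mathrm{TV}(P_C,F)\le e^{-2K\gamma^2}$.

If $a$ is undefined, then $u^*\ge1/5$, so $1-(1-u^*)^m>3/4$ and $P_C=F=p$. Combining the cases,

$$\mathbb E_C\,\mathrm{TV}(P_C,F)\le\beta:=6e^{-2K\gamma^2/64^s}.\tag{2}$$

Since $\ell\le\log^*K$, we have $8\beta^{1/4}\le e^{-cK/\ell^2}$ for suitable $c$ and $K_0$ depending on $\kappa$.

**First bound.** Given $C$, couple each answer optimally with an ideal answer drawn from that key's $F$, independently across keys. On ideal answers the tracer's run is independent of $C$, so its list meets $C$ with probability at most $KL/N$.

The two runs agree unless the ideal run reads a key where the coupling fails. Whether it reads key $j$ depends only on the ideal answers to the other keys. By (2), the runs differ with probability at most $Q\beta$.

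**Second bound.** Let $G=(1-\beta)F+\beta p$. Put $w=1+1/p(a)$, or $w=1$ if $a$ is undefined. The attack returns $Y$ or $a$, so $P_C/G\le w/\beta$. Therefore

$$\mathrm{KL}(P_C\|G)\le\sum_{P_C>G}\Big[(P_C-G)\ln\frac{P_C}G+G\ln\frac{P_C}G\Big]\le\mathrm{TV}(P_C,G)\Big(1+\ln\frac w\beta\Big).$$

Given $a=\omega$, two distinct random colluders both hold $\omega$ with probability at least $1/2$. Hence $\Pr[a=\omega]\le2p(\omega)^2$, and so $\mathbb Ew\le3$. Also $\mathbb E\,\mathrm{TV}(P_C,G)^2\le2\beta$ by (2). Using $1+\ln x\le4x^{1/4}$ and Cauchy–Schwarz,

$$\mathbb E_C\,\mathrm{KL}(P_C\|G)\le4\beta^{-1/4}(2\beta)^{1/2}\,3^{1/4}\le8\beta^{1/4}.$$

Given $C$, the answers are independent. So the real experiment has divergence at most $8M\beta^{1/4}$ from the experiment in which each answer is drawn from its key's $G$. In the latter, the list meets $C$ with probability at most $KL/N$. Data processing gives $\pi\ln(N/(KL))-\ln2\le8M\beta^{1/4}$. ∎

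### A.4 Proof of Theorem 5.1

This scheme and that of Theorem 5.2 give each key an independent secret *type*. The type fixes a bias $p$, and the entries of the column are drawn independently from $P_p=\mathrm{Bernoulli}(p)$.

The coalition's *view* consists of its coins, its rows, and its calls with their results. We may assume it never calls an entry it has already seen. Each call is determined by the view so far, which gives two facts.

- **(F1)** Given the view, the types are independent. The posterior weight of a type for key $j$ is its prior weight times the probability, under that type, of the seen entries of column $j$.
- **(F2)** Given the types and the view at any time, the unseen entries are independent and have their original distributions.

**The scheme.** Set

$$\varepsilon=\frac\kappa{20},\qquad\eta=\frac{\varepsilon^3}{9K},\qquad\sigma=\frac{\varepsilon\eta}K,\qquad A=\frac\varepsilon\eta,\qquad M=\Big\lceil\frac{\ln(5N/\delta)}\sigma\Big\rceil.$$

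Let $p_0<\dots<p_T$ consist of the endpoints of $[\varepsilon/K,1]$, the multiples of $\eta$ in this interval, and the points $\sin^2(h\eta/\varepsilon)$ in it with $h$ an integer and $0\le h\eta/\varepsilon\le\pi/2$. Then $T\le(1+2\varepsilon)/\eta$, and $d_t:=p_t-p_{t-1}\le\eta\le p_0$.

Write $p_{t-1}=\sin^2\theta$ and $p_t=\sin^2\theta'$. We have $\theta'-\theta\le\eta/\varepsilon$ and $\sin\theta'\le2\sin\theta$, so

$$d_t=\sin(\theta'-\theta)\sin(\theta'+\theta)\le3(\eta/\varepsilon)\sin\theta\cos\theta.$$

Consequently

$$\frac{d_t^2}{p_{t-1}(1-p_{t-1})}\le\frac{9\eta^2}{\varepsilon^2}=\sigma.\tag{3}$$

There are three kinds of type: *low*, with weight $A$ and bias $p_0$; *step $t$* for $1\le t\le T$, with weight $1$ and bias $p_t$; and *high*, with weight $A$ and bias $1$. The total weight is $Z=T+2A\le(1+4\varepsilon)/\eta$.

On a step-$t$ key let $\lambda_{ij}=\ln\big(P_{p_t}(X_{ij})/P_{p_{t-1}}(X_{ij})\big)$, and on other keys let $\lambda_{ij}=0$. Put $o_j=\mathbf 1\{y_j=1\}$. The score of host $i$ is $S_i=\sum_jo_j\lambda_{ij}$.

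**The seen entries have a large total score.** Let $q_j(p)$ be the probability of the seen entries of column $j$ under bias $p$. If $o_j=0$, put $\Lambda_j=1$. Otherwise put

$$\Lambda_j=\begin{cases}1-1/A&\text{on a low key},\\ q_j(p_{t-1})/q_j(p_t)&\text{on a step-}t\text{ key},\\ 1+1/A&\text{on a high key}.\end{cases}$$

By (F1), when $o_j=1$,

$$\mathbb E[\Lambda_j\mid\text{view}]\le\frac{(A-1)q_j(p_0)+\sum_{t=1}^Tq_j(p_{t-1})+(A+1)q_j(p_T)}{Aq_j(p_0)+\sum_{t=1}^Tq_j(p_t)+Aq_j(p_T)}=1.$$

So $\prod_j\Lambda_j\le5/\delta$ except with probability $\delta/5$.

By Chernoff bounds, each of the following fails with probability at most $\delta/5$:

- There are at least $(1-\varepsilon)MA/Z$ high keys.
- There are at most $2\varepsilon MA/Z$ low keys on which some colluder holds $1$.

By Assumption 3.1, $o_j=1$ on all high keys, and $o_j=0$ on low keys where no colluder holds $1$. Take logarithms in the product bound. Using $\ln(1+1/A)\ge(1-\varepsilon)/A$, $\ln(1-1/A)\ge-2/A$ and $\ln(5/\delta)\le\sigma M$, we get

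$$\sum_{(i,j)\text{ seen}}o_j\lambda_{ij}\ge(1-6\varepsilon)\frac MZ-\sigma M\ge(1-11\varepsilon)\eta M.\tag{4}$$

**Calls account for little of it.** Condition on the types and write $\lambda^+=\max\{\lambda,0\}$. For a fresh entry on a step-$t$ key, (3) gives

$$\mathbb Ee^{\lambda^+_{ij}}=1+d_t+\frac{d_t^2}{p_{t-1}}\le e^{\eta+\sigma},\qquad\mathbb Ee^{\lambda_{ij}}=1+\frac{d_t^2}{p_{t-1}(1-p_{t-1})}\le e^\sigma.$$

By (F2), $\exp\sum_{\text{calls}}(\lambda^+_{ij}-\eta-\sigma)$ is a supermartingale along the sequence of calls. Except with probability $\delta/5$, if at most $rM$ calls are made then

$$\sum_{(i,j)\text{ called}}o_j\lambda_{ij}\le(\eta+\sigma)rM+\sigma M\le(r+2\varepsilon)\eta M.$$

Subtracting this from (4) gives $\sum_{i\in C}S_i\ge7\varepsilon\eta M$. Some colluder therefore has score at least $7\sigma M$.

**Few innocent hosts score as highly.** Let $i\notin C$ be called $c_i$ times. Apply the supermartingale to the calls to $i$, and apply (F2) to its unseen entries. This gives $\mathbb E\exp(S_i-\eta c_i-\sigma M)\le1$. Except with probability $\delta/5$, every innocent host has $S_i\le\eta c_i+2\sigma M$.

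An innocent score of $7\sigma M$ then requires $c_i\ge5\sigma M/\eta=\kappa M/(4K)$. Within the budget, at most $4rK/\kappa$ hosts are called this often. So the top $L$ scores include a colluder's. The five failure probabilities sum to $\delta$. ∎

### A.5 Proof of Proposition 5.3

The upper bound is the usual random separating code [6, 7]. Let $X$ be uniform in $\{0,1\}^{N\times M}$. Except with probability $N^{2K}e^{-M/4^K}\le\delta$, any two disjoint nonempty sets of at most $K$ hosts have a key on which one set is all $0$ and the other is all $1$. The tracer outputs any nonempty set of at most $K$ hosts for which $y$ satisfies Assumption 3.1. The coalition is one such set, and no two such sets are disjoint.

For the lower bound, draw disjoint uniformly random $K$-sets $C_0,\dots,C_L$. On a key with response distribution $p$, two given sets are unanimous with different responses with probability at most

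$$\frac{N^{2K}}{N(N-1)\cdots(N-2K+1)}\sum_{\omega\ne\omega'}\big(p(\omega)p(\omega')\big)^K\le2\cdot4^{1-K}.$$

If $M\le4^K/(16L^2)$, then with probability at least $1/2$ no such conflict occurs for any pair and any key.

The coalition $C_h$ attacks as follows. If it is unanimous, it returns its response. Otherwise it calls the other $KL$ hosts. It returns the response of the first unanimous set if there is one, and otherwise the response of the first member of $C_0$.

Without conflicts, all $L+1$ coalitions produce the same $y$, and the list misses one of them. Averaging over $h$ and the sets gives a fixed coalition and attack with failure probability at least $1/(2L+2)$. ∎

### A.6 Proof of Theorem 5.2

If $\ell$ is below a sufficiently large absolute constant, Proposition 5.3 suffices. Assume from now on that it is not.

**Parameters.** Let $T=\lfloor\ell/3\rfloor$, $h_T=12Tr$, and $h_{t-1}=e^{h_t^2}$ for $2\le t\le T$. Since $e^{h^2}\le e^{e^h}$,

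$$\log^*h_1\le2T+\log^*(12T)+\log^*r\le\log^*K-2.$$

Hence $h_1\le\ln K$. Put

$$\Delta=\frac1{14h_1},\qquad B=\frac{e^{9K/T^2}}\Delta,\qquad M=\big\lceil c_1T^2B^2\Delta^{-2}K\ln(N/\delta)\big\rceil,$$

where $c_1$ is a large absolute constant. Then $M\le\exp(O(K/\ell^2))\ln(N/\delta)$.

**The scheme.** Let $p_t=t^2/(2T^2)$ and $\mathcal G=\{p_t,1-p_t:1\le t\le T\}$, so that $|\mathcal G|\le2T$. Each key gets a uniformly random bias from $\mathcal G$. For a sequence $f=(f_j)$ and $z\in\mathcal G$, write

$$\langle f\rangle_z=\frac{|\mathcal G|}M\sum_{j\text{ of bias }z}f_j.$$

A *pair* $(x,z)$ consists of $z\in\mathcal G$ and a neighbor $x$ of $z$ in the ordered set $\mathcal G\cup\{0,1\}$. For $z=p_t$ or $z=1-p_t$, we have $|x-z|\le3t/(2T^2)$ and $z(1-z)\ge t^2/(4T^2)$. So every pair satisfies $(x-z)^2/(z(1-z))\le9/T^2$.

For a pair and a nonempty set $S$ of at most $K$ hosts, let

$$W_j=\prod_{i\in S}\frac{P_x(X_{ij})}{P_z(X_{ij})},\qquad\bar W_j=\min\{W_j,B\}.$$

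Under bias $z$ we have $\mathbb E_zW_j=1$ and $\mathbb E_zW_j^2\le e^{9K/T^2}=B\Delta$. It follows that

$$\Pr\nolimits_x[W_j>B]\le\Delta,\qquad1-\Delta\le\mathbb E_z\bar W_j\le1.\tag{5}$$

Let $o$ be either of the sequences $\mathbf 1\{y_j=1\}$ and $\mathbf 1\{y_j\ne1\}$. The tracer *flags* $S$ if

$$|\langle o(\bar W-1)\rangle_z|\ge10\Delta$$

for some pair and some choice of $o$. It outputs a smallest set of hosts that meets every flagged set, or nothing if that set has more than $K^2$ elements.

Below we apply the Hoeffding or Azuma inequality $O(T^2N^K)$ times. Each application bounds the deviation of a sum of at most $M$ terms by $\Delta M/|\mathcal G|$, and fails with probability at most $2\exp(-M\Delta^2/(8T^2B^2))$. All of them hold together with probability at least $1-\delta$. We work on this event and assume that at most $rM$ calls are made.

**Step 1: the coalition is flagged.** Take $S=C$, so that $W_j$ is determined by the view. Let $\rho_j(z)$ be $|\mathcal G|$ times the posterior probability that key $j$ has bias $z$, and write

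$$[f]_z=\frac1M\sum_j\rho_j(z)f_j.$$

By (F1) and Hoeffding's inequality given the view, $|\langle f\rangle-[f]|\le\Delta$ at every bias, for each of the sequences $f=1$, $f=\mathbf 1\{W>B\}$ and $f=o(\bar W-1)$. By (5) and Hoeffding's inequality without conditioning, $|\langle1\rangle_z-1|\le\Delta$ for all $z$, and $\langle\mathbf 1\{W>B\}\rangle_x\le2\Delta$ for all pairs with $x\in\mathcal G$.

In particular $[1]_{1/2}\ge1-2\Delta$, so one choice of $o$ has $[o]_{1/2}\ge1/3$. Suppose it is $o_j=\mathbf 1\{y_j=1\}$. The other case is identical, with the biases $1-p_t$ and the roles of $0$ and $1$ exchanged. Write $\alpha_t=[o]_{p_t}$.

Assume that $C$ is not flagged. Then for every pair,

$$\big|[o\bar W]_z-[o]_z\big|\le11\Delta.\tag{6}$$

Take $(x,z)=(p_t,p_{t-1})$ with $t\ge2$, and let $c_j$ be the number of calls on key $j$. The factor $W_j$ changes the bias of the colluders' entries from $z$ to $x$. On the called entries we have $P_z\ge P_x/4$. So (F1) gives

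$$\rho_j(z)W_j\ge4^{-c_j}\rho_j(x).$$

For any $n>0$, at most $rM/n$ keys have $c_j>n$, and $\rho_j\le2T$. Discarding these keys and those with $W_j>B$, we obtain

$$[o\bar W]_z\ge4^{-n}\big(\alpha_t-2Tr/n-3\Delta\big).\tag{7}$$

We show by downward induction that $\alpha_t\ge1/h_t$. This holds for $t=T$. Given it for $t$, take $n=4Trh_t$. Since $h_t\ge12Tr$, inequalities (6) and (7) give

$$\alpha_{t-1}\ge\frac{e^{-h_t^2/2}}{2h_t}-14\Delta\ge\frac2{h_{t-1}}-\frac1{h_1}\ge\frac1{h_{t-1}}.$$

Thus $\alpha_1\ge14\Delta$.

Finally take $(x,z)=(0,p_1)$. Here $W_j\ne0$ only when all colluders hold $0$, and then $o_j=0$ by Assumption 3.1. So $o\bar W=0$, and (6) gives $\alpha_1\le11\Delta$. This contradiction shows that $C$ is flagged.

**Step 2: flagging an innocent set costs many calls.** Fix a set $S$ disjoint from $C$, a pair $(x,z)$, and a choice of $o$. Let $w=\mathbb E_z\bar W_j$, and let $c(S)$ be the number of keys on which some member of $S$ is called.

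Condition on the biases, the coalition's coins, and all rows outside $S$. Expose all the $S$-entries of column $j$ at the first call to a member of $S$ on that key. These entries are fresh at that moment. We split $\sum_{j\text{ of bias }z}o_j(\bar W_j-1)$ into two parts.

- *Exposed keys.* In order of exposure, $\sum(\bar W_j-w)$ is a martingale. By Azuma's inequality, these keys contribute at most $\sum(\bar W_j+1)\le2c(S)+\Delta M/|\mathcal G|$ in absolute value.
- *Unexposed keys.* When the attack ends, $y$ is determined and these entries are still independent. Hoeffding's inequality gives $|\sum o_j(\bar W_j-w)|\le\Delta M/|\mathcal G|$. By (5) and $\langle1\rangle_z\le2$, replacing $w$ by $1$ changes the sum by at most $2\Delta M/|\mathcal G|$.

Therefore

$$|\langle o(\bar W-1)\rangle_z|\le4T\,c(S)/M+4\Delta.$$

A flagged set disjoint from $C$ must have $c(S)\ge\Delta M/T$.

**Step 3: the list is short.** Take a maximal family of pairwise disjoint flagged sets that avoid $C$. By Step 2 and the budget, it has at most $Tr/\Delta\le2\ln^2K$ members. Their union, together with $C$, meets every flagged set and has size at most $K(1+2\ln^2K)\le K^2$. So the tracer outputs a set meeting every flagged set. By Step 1, this set meets $C$. ∎

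### A.7 Proof of Theorem 3.3

The upper bounds follow from Theorems 5.1 and 5.2 with $\delta=1/N$, since $1+4K/\kappa\le K^2$ for large $K$.

For $r\le1-\kappa$ we use the lower bound of Tardos [3, Theorem 4], which concerns attacks without calls over any alphabet. Let $K\ge3$ and $\epsilon<1/(100K^2)$. Suppose that each fixed innocent user is accused with probability at most $\epsilon$ under every attack by $K-1$ users, and that every attack by $K$ users escapes with probability less than $0.99$. Then $M=\Omega(K^2\ln(1/\epsilon))$.

Relabel the hosts of a secure scheme by a uniformly random permutation. This preserves security and makes the innocent hosts exchangeable. Each is then listed with probability at most $\epsilon=K^2/(N-K)\le2N^{-2/3}$. For large $K$ the cited bound applies and gives $M=\Omega(K^2\ln N)$.

For $r\ge1+\kappa$, run the attack of Theorem 4.4 with a random coalition. By Markov's inequality, it makes at most $rM$ calls with probability at least $\kappa/4$. Security therefore requires $\pi\ge\kappa/4-1/N\ge\kappa/8$. With $L=K^2$ and $N\ge K^6$, we have $N/(KL)\ge\sqrt N$. The second bound of Theorem 4.4 gives

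$$M\ge e^{cK/\ell^2}\Big(\frac\kappa{16}\ln N-\ln2\Big)\ge e^{cK/(2\ell^2)}\ln N$$

once $K_0$ is large enough. ∎
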